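# The Sharp Smoothness Threshold 7/6 for Over-Parameterized tanh Networks under Spectral Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Lu, Wu and Yang obtained size-independent convergence rates for deep learning by constraining derivatives of the network function, and pointed to spectral normalization as a possible way to impose such regularity. We determine how much regularity it imposes on tanh networks. If the hidden weight matrices have spectral norm at most 1 and the output weights have norm at most $M$, then the networks are bounded in $H^{7/6}([0,1]^d)$ modulo constants, uniformly in width and depth. No larger exponent is possible. With unrestricted size, their worst-case approximation error on the Hölder ball of order $\beta<7/6$ has exact order $M^{-6\beta/(7-6\beta)}$, which is $M^{-6}$ for Lipschitz functions. For $\beta>7/6$ it vanishes once $M$ exceeds a constant. Consequently, for $d\ge3$, $\beta>7/6$ and a sufficiently large fixed $M$, least squares over sufficiently deep and wide normalized networks has risk $O((\log n/n)^{3/(3d-1)})$. For $\beta\le7/6$ and uniform design, one explicit target cannot be learned with any fixed $M$.

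**AMS subject classifications:** 41A25, 46E35, 62G08, 68T07

**Key words:** Over-parameterization, spectral normalization, lower bound, Sobolev regularity, metric entropy.

## 1 Introduction

Networks used in practice often have more parameters than training samples, so it is important to have error bounds that do not count parameters. Jiao, Lu, Wu and Yang [12] obtain such bounds by restricting the network function to a ball of $W^{1,\infty}$ or $C^t$. The entropy of the ball then gives the regression rate $n^{-1/d}$ or $n^{-t/d}$, regardless of the network size. They leave two matters open. First, these constraints are hard to enforce, and their Remark 4.1 names spectral normalization [16] as a technique that may regulate regularity in their place. Second, their conclusion asks about targets of smoothness $\beta<2$.

Several limitations of normalized networks are known. ReLU networks normalized in the $\ell_\infty$ operator norm have bounded second-order total variation at every depth [11,17]. For the spectral norm and monotone 1-Lipschitz activations, a network whose gradient has length one almost everywhere must be affine [2]. Related results for ReLU networks and the absolute value function appear in [8,17]. These spectral-norm obstructions concern targets that use up the whole Lipschitz budget, and they do not say what happens when the output may be multiplied by a large constant. For analytic activations, the approximation limits in [3] concern shallow networks. The generalization bounds in [4,10] require further matrix norms besides the spectral norm. To our knowledge, the Lipschitz bound has been the only regularity estimate for spectrally normalized tanh networks that is uniform in both width and depth.

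We show that these networks have exactly one sixth of a derivative more. Our contributions are the following.

- We prove an $H^{7/6}$ bound for spectrally normalized tanh networks that is independent of the width, the depth and the biases.
- We give a matching construction. This determines the order of the $L^2$ metric entropy and, for every $\beta\ne7/6$, the order of the approximation error on Hölder balls.
- For regression with tanh networks in dimension $d\ge3$, we show that spectral normalization with a fixed output norm can replace the derivative constraint of [12] precisely when $\beta>7/6$. In that range it gives a rate faster than $n^{-1/d}$.

Section 2 fixes the notation and Section 3 states the results. Section 4 reduces them to several lemmas, and Section 5 concludes. The lemmas are proved in full in Appendix A.

## 2 Notations and background

Let $\Omega=[0,1]^d$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|A\|$ for the operator norm. Positive constants $c,C$ may change from line to line and, unless indicated otherwise, depend only on $d$ and $\beta$. The notation $a\asymp b$ means $cb\le a\le Cb$. The covering number of $\mathcal F$ in a norm $X$ is $\mathcal C(\epsilon,\mathcal F,X)$. Cube roots are real, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

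### 2.1 Sobolev space

For $s>0$, let $\|f\|_{H^s(\mathbb R^d)}^2=\int(1+|\xi|^2)^s|\hat f|^2d\xi$. The space $H^s(\Omega)$ consists of restrictions to $\Omega$, with the quotient norm.

### 2.2 Hölder space

Write $\beta=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$. As in [12], $\mathcal H^\beta(\Omega,B)$ consists of the functions whose partial derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $r$-Hölder with constant $B$.

### 2.3 Neural network

A tanh network of depth $L\ge2$ is a function
$$
f(x)=A_Lz_{L-1}(x)+b_L,\qquad z_0(x)=x,\qquad z_\ell=\tanh(A_\ell z_{\ell-1}+b_\ell).
$$
Let $\mathcal{SN}(W,L,M)$ be the set of such scalar functions with hidden widths at most $W$, arbitrary biases, and
$$
\|A_\ell\|\le1\quad(1\le\ell<L),\qquad\|A_L\|\le M.
$$
Let $\mathcal{SN}(M)$ be the union over all $W$ and $L$. Its members are $M$-Lipschitz. Adding the condition $|f(0)|\le M$ defines the bounded classes $\mathcal P(W,L,M)$ and $\mathcal P(M)$.

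**Remark 2.1.** Since $1/(1+e^{-t})=(1+\tanh(t/2))/2$, the same classes arise from logistic networks with $\|A_1\|\le2$, intermediate norms at most $4$, and $\|A_L\|\le2M$. With this normalization, our results cover both sigmoidal activations of [12].

## 3 Main result

### 3.1 The smoothness of normalized networks

**Theorem 3.1.** *Let $d\ge1$ and $M>0$. Every $f\in\mathcal{SN}(M)$ satisfies*
$$
\|f-f(0)\|_{H^{7/6}(\Omega)}\le C(d)M.
$$

Composition operators on fractional Sobolev spaces have been studied extensively; see [7]. An estimate that loses a constant factor at each layer, however, gives a bound that grows with the depth. We find a norm of order $7/6$ that no normalized layer increases.

### 3.2 Approximation and metric entropy

Define
$$
E_\beta(M)=\sup_{f\in\mathcal H^\beta(\Omega,1)}\ \inf_{g\in\mathcal{SN}(M)}\|f-g\|_{L^\infty(\Omega)}.
$$

**Theorem 3.2.** *Let $d\ge1$ and $\beta>0$. There is $M_0=M_0(d,\beta)\ge2$ such that the following hold for all $M\ge M_0$.*

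1. *If $\beta>7/6$, then $E_\beta(M)=0$.*
2. *If $\beta<7/6$, then $E_\beta(M)\asymp M^{-6\beta/(7-6\beta)}$.*
3. *If $\beta=7/6$, then $e^{-CM^2}\le E_\beta(M)\le e^{-cM}$.*

*The lower bounds also hold with the error measured in $L^1(\Omega)$. The lower bound in part 3 holds at the single target*
$$
f_*(x)=c_*\sum_{j\ge0}2^{-7j/6}\cos(2^jx_1),
$$
*where $c_*>0$ is small enough that $f_*\in\mathcal H^\beta(\Omega,1)$ for all $\beta\le7/6$.*

Neither the threshold nor the exponent depends on $d$. For comparison, ReLU networks with an $\ell_\infty$ norm budget $K$ have the upper bound $K^{-\beta/(d+1)}$ and, for $d>2\beta$, the lower bound $(K\sqrt L)^{-2\beta/(d-2\beta)}$ in [13]. That lower bound tends to zero with the depth. The approximation theorem of [18] under a bounded norm product assumes smoothness greater than $d/2+1$.

**Corollary 3.1.** *For $0<\epsilon\le c(d)M$,*
$$
\log\mathcal C(\epsilon,\mathcal P(M),L^2(\Omega))\asymp(M/\epsilon)^{6d/7}.
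$$
*In particular, $\mathcal P(M)$ is unbounded in $H^s(\Omega)$ for every $s>7/6$.*

Thus spectral normalization does not supply, uniformly in depth, the $C^t$ bounds with $t\ge2$ that [12] uses for the deep Ritz method and for its faster regression rates.

### 3.3 Regression model

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,f_0(X)+\zeta)$. Here $X$ has law $\mu$ on $\Omega$, and $\zeta$ is independent of $X$ with mean zero and variance $V^2<\infty$. An empirical risk minimizer over a class is a measurable estimator in that class which minimizes $n^{-1}\sum_i(f(X_i)-Y_i)^2$ to within $1/n$.

**Theorem 3.3.** *Let $d\ge3$, $n\ge2$ and $B>0$.*

1. *Let $\beta>7/6$ and $M\ge M_0B$. Suppose that $L\ge L_0(n,d,\beta)$ and $W\ge W_0(n,d,\beta,L)$. For every $\mu$ and every $f_0\in\mathcal H^\beta(\Omega,B)$, each empirical risk minimizer $\hat f_n$ over $\mathcal P(W,L,M)$ satisfies*
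$$
\mathbb E\|\hat f_n-f_0\|_{L^2(\mu)}^2\le C(d,M,V)\Big(\frac{\log n}{n}\Big)^{\frac3{3d-1}}.
$$
2. *Let $\beta\le7/6$, let $\mu$ be uniform, and let $f_0=Bf_*\in\mathcal H^\beta(\Omega,B)$. For every $M>0$, each estimator with values in $\mathcal{SN}(M)$ has risk at least $c(d,B,M)>0$, for all $n$.*

For sigmoidal networks under a first-order constraint, [12, Theorem 3.3] gives $n^{-1/d}$ and needs at least two derivatives of the target. Part 1 improves both the rate and the smoothness requirement, with a constraint that can be checked layer by layer. The rate $n^{-1/d}$ is the exact worst-case risk of least squares over the full Lipschitz class with Lipschitz targets [19]. Our improvement comes from the extra regularity in Theorem 3.1.

## 4 Proof sketch

### 4.1 Proof sketch of Theorem 3.1

Let $\mathcal D$ be the space of smooth real functions on $\mathbb R$ with compactly supported derivative. Write $\delta_hu(x)=u(x+h)-u(x)$.

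**Step 1. Counting level crossings.** The function $\kappa(\tau)=\log(1/|\tau|)-1+|\tau|$ is a probability density on $[-1,1]$.

**Lemma 4.1.** *Let $v\in\mathcal D$, and let $g$ be locally absolutely continuous with $g'=\alpha\ge0$. For every $h>0$,*
$$
\int\delta_hv\;\delta_h(g\circ v)\,dx\le h^2\int_{\{v'\ne0\}}v'^2\int_{-1}^1\kappa(\tau)\,\alpha\big(v+\tau h|v'|\big)\,d\tau\,dx.
$$

**Step 2. One layer.** On $\mathcal D$ define the symmetric bilinear form
$$
\mathcal B(u,v)=\int_0^\infty\Big(h^2\int u'v'\,dx-\int\delta_hu\,\delta_hv\,dx\Big)\frac{dh}{h^{10/3}}.
$$
By Plancherel's theorem,
$$
\mathcal B(u,u)=c_0\int|\xi|^{1/3}|\widehat{u'}|^2d\xi,\qquad c_0=\frac1{2\pi}\int_0^\infty\frac{h^2-4\sin^2(h/2)}{h^{10/3}}\,dh\in(0,\infty).\tag{4.1}
$$

**Lemma 4.2.** *There is an absolute constant $C_0>0$ such that $\mathcal Q(u)=\mathcal B(u,u)+C_0\|u'\|_{L^2}^2$ satisfies*
$$
\mathcal Q(\tanh u)\le\mathcal Q(u)\qquad\text{for all }u\in\mathcal D\text{ with }|u'|\le1.
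$$

The exponent comes from the expansion $u-\tanh u\sim u^3/3$. The derivative of the cube root is a multiple of $|r|^{-2/3}$, which is the fundamental solution of $(-\partial^2)^{1/6}$ up to a constant.

For a pure cubic, the same proof gives $\mathcal B(u,u^3)\ge0$. This is a positivity inequality of Stroock–Varopoulos type for an operator of order $7/3$. Such inequalities are classical up to order two; see [14,15] for failures at higher order.

**Step 3. The whole network.** Fix $\chi_d\in C_c^\infty((-1,2)^d)$ equal to one on $\Omega$. Iterating Lemma 4.2 along lines gives the following statement, which contains Theorem 3.1.

**Proposition 4.1.** *For $f\in\mathcal{SN}(M)$, the function $F=\chi_d\,(f-f(0))$ satisfies*
$$
\|F\|_{H^{7/6}(\mathbb R^d)}+\|F\|_{W^{1,\infty}(\mathbb R^d)}\le CM.
$$

### 4.2 Proof sketch of Theorem 3.2

**Step 1. A criterion for approximability.** For a map $y$ on a set $S$, write $\Delta y(x,x')=y(x)-y(x')$.

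**Definition 4.1.** A kernel $D:S\times S\to\mathbb R$ is *dissipative* if, on each finite subset of $S$, it has the form
$$
D=\sum_{j=1}^r\Delta u_j\,\Delta(u_j^3)+|\Delta g|^2
$$
for real functions $u_j$ and a Euclidean-valued map $g$. We write $D_1\preceq D_2$ if $D_2-D_1$ is dissipative.

Dissipative kernels are nonnegative and form a convex cone, which is preserved by pullback. The cone is also closed under absolutely convergent integrals against positive $\sigma$-finite measures. Indeed, after restricting to a finite set and reweighting the measure, this is the fact that the mean of a random vector in a finite-dimensional convex set lies in that set.

Every kernel $|\Delta g|^2$ with Hilbert-valued $g$ is dissipative. Hence, for a bounded linear map $T$ and $a>0$,
$$
|\Delta Ty|^2\preceq\|T\|^2|\Delta y|^2,\qquad2\langle\Delta y,\Delta z\rangle\preceq a|\Delta y|^2+a^{-1}|\Delta z|^2.\tag{4.2}
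$$
Applying the first relation to the vector $(g_j/\sqrt{M_j})_j$ shows that, for finite sums,
$$
(\Delta g_j)^2\preceq M_j^2|\Delta x|^2\ \text{ for all }j\quad\Longrightarrow\quad\Big(\Delta\sum_jg_j\Big)^2\preceq\Big(\sum_jM_j\Big)^2|\Delta x|^2.\tag{4.3}
$$

**Lemma 4.3.** *Suppose that $(\Delta f)^2\preceq M^2|\Delta x|^2$ on $\Omega$, and let $\epsilon>0$. For all sufficiently large $L$, and then all sufficiently large $W$, some member of $\mathcal{SN}(W,L,M)$ is uniformly within $\epsilon$ of $f$ on $\Omega$.*

The proof adapts two ideas from other fields: the lurking isometry argument of interpolation theory [1], and the reusable catalyst of Belovs and Yolcu [5] from quantum query complexity.

**Step 2. Producing high frequencies.** For $N\ge1$ define the kernel
$$
G_N(t,t')=N^{-10/3}\int_{\mathbb R}|e^{i\xi t}-e^{i\xi t'}|^2(1+|\xi|/N)^{-5}d\xi.
$$

**Lemma 4.4.** *On $[-\sqrt d,\sqrt d]$ we have $G_N\preceq C(\Delta t)^2$, with $C$ independent of $N$.*

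The functions $u_j$ used here are translates of a cube root that has been modified at scale $1/N$.

**Step 3. Producing a prescribed function.**

**Proposition 4.2.** *Let $N\ge1$ and $a>0$. If $g\in C^\infty(\mathbb R^d)$ satisfies $\|D^\nu g\|_\infty\le aN^{\|\nu\|_1}$ for $\|\nu\|_1\le d+2$, then*
$$
(\Delta g)^2\preceq(CaN^{7/6})^2|\Delta x|^2\quad\text{on }\Omega.
$$

**Step 4. Upper and lower bounds.** Extend $f\in\mathcal H^\beta(\Omega,1)$ to $\mathbb R^d$ with Hölder norm at most $C$. Its Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$ satisfies $\|D^\nu f_j\|_\infty\le C2^{j(\|\nu\|_1-\beta)}$ for $\|\nu\|_1\le d+2$; see [9, Section 4.3]. By Proposition 4.2 and (4.3), the partial sum $\sum_{j\le J}f_j$ meets the hypothesis of Lemma 4.3 whenever
$$
M\ge C\sum_{j\le J}2^{j(7/6-\beta)}.\tag{4.4}
$$
Its distance from $f$ is at most $C2^{-J\beta}$. If $\beta>7/6$, then (4.4) holds for all $J$ once $M\ge M_0$. Otherwise, take the largest $J$ allowed by (4.4). This proves the three upper bounds. The lower bounds follow by testing Proposition 4.1 against oscillating functions, as shown in Section A.2.4.

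*Proof of Corollary 3.1.* The unit ball of $H^s(\Omega)$ has $L^2$ entropy $O(\epsilon^{-d/s})$ [6], so Theorem 3.1 gives the upper bound.

For the lower bound, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. By Proposition 4.2 and Lemma 4.3, all the functions
$$
cMN^{-7/6}\sum_{k\in\{0,\dots,N-1\}^d}\pm\psi(Nx-k)
$$
lie in the closure of $\mathcal P(M)$. The Varshamov–Gilbert bound selects $e^{cN^d}$ of them at mutual $L^2$ distance at least $cMN^{-7/6}$. Take $N\asymp(M/\epsilon)^{6/7}$. The resulting entropy exceeds that of any bounded subset of $H^s$ with $s>7/6$. ∎

### 4.3 Proof sketch of Theorem 3.3

Part 2 follows from Theorem 3.2(3), by scaling and by monotonicity of the classes in $M$. We prove part 1.

**Step 1. Error decomposition.** Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Comparing the empirical risk of $\hat f_n$ with that of a fixed $\bar f\in\mathcal P(W,L,M)$ gives
$$
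\mathbb E\|\hat f_n-f_0\|_{L^2(\mu)}^2\le\|\bar f-f_0\|_\infty^2+\frac1n+\mathcal E_{sta},\tag{4.5}
$$
where
$$
\mathcal E_{sta}=\mathbb E\sup_{f\in\mathcal P(M)}\big(\|f-f_0\|_{L^2(\mu)}^2-\|f-f_0\|_n^2\big)+2\,\mathbb E\sup_{f\in\mathcal P(M)}\frac1n\sum_{i=1}^n\zeta_if(X_i).
$$

**Step 2. Approximation error bound.** Section 4.2 provides $\bar f\in\mathcal{SN}(W,L,M_0B)$ with $\|\bar f-f_0\|_\infty\le B/\sqrt n$. The required depth and width can be chosen independently of $f_0$, because the Hölder ball is totally bounded in $L^\infty$. Moreover, $|\bar f(0)|\le2B\le M$, so $\bar f\in\mathcal P(W,L,M)$.

**Step 3. Statistical error bound.**

**Lemma 4.5.** *For $d\ge3$ and $0<\epsilon\le M/2$,*
$$
\log\mathcal C(\epsilon,\mathcal P(M),L^\infty)\le C(M/\epsilon)^{d-1/3}\log(M/\epsilon).
$$

Symmetrize both terms of $\mathcal E_{sta}$ and condition on the data. The resulting Rademacher processes are Lipschitz in $\|\cdot\|_\infty$ with constant $C(M+\|\zeta\|_n)$, and have sub-Gaussian increments with that constant divided by $\sqrt n$. Since $\mathbb E\|\zeta\|_n\le V$, Dudley's chaining bound [9, Section 2.3] yields
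$$
\mathcal E_{sta}\le C(M+V)\inf_{0<\delta<M}\Big(\delta+n^{-1/2}\int_\delta^{CM}\sqrt{\log\mathcal C(\epsilon,\mathcal P(M),L^\infty)}\,d\epsilon\Big).
$$

**Step 4. Total error bound.** Since $d-1/3>2$, the integral is governed by its lower endpoint. Choose $\delta=M(\log n/n)^{3/(3d-1)}$ and substitute into (4.5). ∎

## 5 Conclusion

For tanh networks of unrestricted width and depth, spectral normalization is a smoothness constraint of order exactly $7/6$. With a fixed output norm, it gives consistent over-parameterized regression for every Hölder order above this threshold, and fails at the threshold and below it.

Several questions remain. We have not quantified the size of the approximating networks, and we do not claim that the regression rate in Theorem 3.3 is optimal. At $\beta=7/6$, the two exponential bounds in Theorem 3.2 do not match. Finally, Lemma 4.2 uses the normalization of each layer, and we do not know whether a bound on the product of the spectral norms alone gives the same exponent.

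## A Appendix

### A.1 Proof of regularity

#### A.1.1 Proof of Lemma 4.1

For $a\le b$,
$$
(b-a)(g(b)-g(a))=\iint_{a\le s<t\le b}\big(\alpha(s)+\alpha(t)\big)\,ds\,dt.
$$
Let $m(s,t)$ be the measure of the set of $x$ for which one of $v(x),v(x+h)$ is at most $s$ and the other is at least $t$. By Tonelli's theorem,
$$
\int\delta_hv\;\delta_h(g\circ v)\,dx=\iint_{s<t}\big(\alpha(s)+\alpha(t)\big)\,m(s,t)\,ds\,dt.\tag{A.1}
$$

Call a bounded component $I$ of $\{s<v<t\}$ a *crossing* if $v$ equals $s$ at one endpoint and $t$ at the other. For each $x$ counted by $m(s,t)$, the interval $[x,x+h]$ contains a crossing. A given crossing $I$ is contained in $[x,x+h]$ for a set of $x$ of measure $(h-|I|)_+$. Since $\int_I|v'|\ge t-s$,
$$
h-|I|\le\int_I\Big(\frac{h|v'|}{t-s}-1\Big)dx.
$$
The crossings are disjoint, so
$$
m(s,t)\le\sum_I(h-|I|)_+\le\int_{\{s<v<t\}}\Big(\frac{h|v'|}{t-s}-1\Big)_+dx.
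$$

Insert this in (A.1) and integrate in $s,t$ first. With $r=v(x)$ and $\ell=h|v'(x)|>0$, the substitution $t=r+\ell\tau$ gives
$$
\iint_{s<r<t}\alpha(t)\Big(\frac\ell{t-s}-1\Big)_+ds\,dt=\ell^2\int_0^1\kappa(\tau)\,\alpha(r+\ell\tau)\,d\tau.
$$
The term $\alpha(s)$ gives the same integral over $[-1,0]$. ∎

#### A.1.2 Proof of Lemma 4.2

The map $p\mapsto p-\tanh p$ is an increasing homeomorphism of $\mathbb R$. Define $g$ by $g(p-\tanh p)=p+\tanh p$. Then $g$ is locally absolutely continuous, and for $r=p-\tanh p\ne0$,
$$
\alpha(r)=g'(r)=1+\frac2{\sinh^2p}.
$$

Write
$$
\alpha(r)=2|3r|^{-2/3}+\alpha_1(r).
$$
We claim that $\alpha_1$ is bounded and Hölder continuous of order $2/3$. Near zero, $z=(3r)^{1/3}$ is an odd analytic function of $p$ with derivative one at $p=0$. The double poles in $\alpha-2z^{-2}$ therefore cancel, leaving an even analytic function of $z$. This is a smooth function of $z^2=|3r|^{2/3}$. Away from zero, $\alpha_1$ and $\alpha_1'$ are bounded. The claim follows.

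Next,
$$
\int_{\mathbb R}\frac{1-|y|^{-2/3}}{|1-y|^{4/3}}\,dy=0,
$$
because the integral converges absolutely and the substitution $y\mapsto1/y$ changes its sign. By scaling, this identity and the claim give, for $r\ne0$,
$$
\int\frac{|\alpha(r)-\alpha(r+y)|}{|y|^{4/3}}\,dy\le C\Big(1+\frac1{|r|}\Big),\qquad\Big|\int\frac{\alpha(r)-\alpha(r+y)}{|y|^{4/3}}\,dy\Big|\le C.\tag{A.2}
$$

Now put $v=u-\tanh u$. Both $v$ and $g\circ v=u+\tanh u$ belong to $\mathcal D$, and
$$
\mathcal B(u,u)-\mathcal B(\tanh u,\tanh u)=\mathcal B(v,g\circ v).
$$
Since $v'=u'\tanh^2u$, we have $v\ne0$ wherever $v'\ne0$. Lemma 4.1 and the substitution $y=\tau h|v'|$ give
$$
\begin{aligned}
\mathcal B(v,g\circ v)&\ge\int_0^\infty\int_{\{v'\ne0\}}v'^2\int_{-1}^1\kappa(\tau)\big[\alpha(v)-\alpha(v+\tau h|v'|)\big]\,d\tau\,dx\,\frac{dh}{h^{4/3}}\\
&=\Big(\int_0^1\kappa(\tau)\tau^{1/3}d\tau\Big)\int_{\{v'\ne0\}}|v'|^{7/3}\int_{\mathbb R}\frac{\alpha(v)-\alpha(v+y)}{|y|^{4/3}}\,dy\,dx\\
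&\ge-C_0\int|v'|^{7/3}dx.
\end{aligned}
$$
Fubini's theorem applies by the first bound in (A.2), because
$$
\frac{|v'|^{7/3}}{|v|}=|u'|^{7/3}\,\frac{|\tanh u|^{14/3}}{|u-\tanh u|}
$$
is bounded and compactly supported.

Finally, $|u'|\le1$ implies
$$
|v'|^{7/3}\le u'^2\tanh^4u\le u'^2(1-\operatorname{sech}^4u)=u'^2-\big((\tanh u)'\big)^2.
$$
Thus any increase in $\mathcal B$ is compensated by the decrease in $C_0\|u'\|_{L^2}^2$. ∎

#### A.1.3 Proof of Proposition 4.1

The $W^{1,\infty}$ bound follows from the Lipschitz bound on $f$.

Fix $\gamma\in\mathcal D$ with $|\gamma'|\le1$ and $\gamma(t)=t$ on $[-2,2]$. Feed the network the curve $x(t)=x^\perp+\gamma(t)e_i$, where $x^\perp$ is orthogonal to the coordinate vector $e_i$. Every hidden pre-activation along this curve belongs to $\mathcal D$ and has derivative bounded by one.

For vector-valued curves let $\mathcal Q(z)=\sum_j\mathcal Q(z_j)$. By (4.1), $\mathcal Q(Az+b)\le\|A\|^2\mathcal Q(z)$. By Lemma 4.2, the activation does not increase $\mathcal Q$. Hence $\mathcal Q(f\circ x)\le M^2\mathcal Q(\gamma)$, and so
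$$
\|(f\circ x)'\|_{H^{1/6}(\mathbb R)}\le CM.
$$

On the line $x^\perp+\mathbb Re_i$ we have
$$
\partial_iF=(\partial_i\chi_d)(f-f(0))+\chi_d\,(f\circ x)'.
$$
The first term has $H^1$ norm at most $CM$, and multiplication by $\chi_d$ is bounded on $H^{1/6}$ uniformly in $x^\perp$. The restriction of $F$ to the line therefore has $H^{7/6}$ norm at most $CM$. Integrating over the bounded set of relevant $x^\perp$ gives
$$
\int(1+\xi_i^2)^{7/6}|\hat F(\xi)|^2d\xi\le CM^2.
$$
Sum over $i$. ∎

### A.2 Proof of approximation

#### A.2.1 Proof of Lemma 4.3

By scaling the output we may assume $M=1$. Dissipative kernels are nonnegative, so $f$ is 1-Lipschitz, as are the networks. It therefore suffices to approximate $f$ on a fixed finite set $S\subset\Omega$. On $S$, write
$$
|\Delta x|^2=(\Delta f)^2+\langle\Delta u,\Delta u^3\rangle+|\Delta g|^2,
$$
where $u:S\to\mathbb R^r$ and the cube is taken coordinatewise. Implied constants below may depend on these fixed data.

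For an integer $m$, put
$$
\lambda=\Big(\frac3{2m}\Big)^{1/4},\qquad p=\lambda u+\frac{\lambda^3u^3}6,\qquad q=\lambda u-\frac{\lambda^3u^3}6.
$$
Then
$$
\tanh p=q+O(\lambda^5),\qquad|\Delta p|^2-|\Delta q|^2=\frac1m\langle\Delta u,\Delta u^3\rangle.
$$
The two configurations $(x/\sqrt m,\,q(x))$ and $(f(x)/\sqrt m,\,p(x),\,g(x)/\sqrt m)$, indexed by $x\in S$, thus have the same pairwise distances. An isometry between their affine hulls maps the first to the second. Precede it by the orthogonal projection onto the first hull, and discard the last component. This gives an affine map $T$, with linear part of norm at most one, such that
$$
T\big(x/\sqrt m,\,q(x)\big)=\big(f(x)/\sqrt m,\,p(x)\big),\qquad x\in S.
$$

Consider a state consisting of $m$ slots and one register in $\mathbb R^r$. Initially every slot holds $x/\sqrt m$ and the register holds $0$; this is an isometric embedding of $x$. At step $i$, apply $T$ to slot $i$ and the register, and then apply $\tanh$ to the register. After $m$ steps, output the sum of the slots divided by $\sqrt m$. Every one of these operations is nonexpansive.

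Compare the state after step $i$ with the ideal state in which the first $i$ slots hold $f(x)/\sqrt m$, the others hold $x/\sqrt m$, and the register holds $q(x)$. The initial discrepancy is $|q(x)|=O(\lambda)$. Each step maps an ideal state to within $O(\lambda^5)$ of the next one. The output error is therefore
$$
O(\lambda+m\lambda^5)=O(m^{-1/4}).
$$

So far the slots bypass the activation. Replace the identity on each slot coordinate by
$$
s\longmapsto\sqrt k\,\tanh(s/\sqrt k).
$$
This is a layer of $k$ tanh neurons placed between an isometric embedding and its adjoint, and it converges locally uniformly to the identity as $k\to\infty$. Merging adjacent affine maps produces a tanh network with all spectral norms at most one. The same device inserts any number of further layers with arbitrarily small error, and zero weights increase the width. ∎

#### A.2.2 Proof of Lemma 4.4

For a small $\eta\in(0,1/2]$, define the odd functions
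$$
w(t)=\eta\,t(1-|t|)_+^2,\qquad u(t)=(t-w(t))^{1/3}.
$$
The function $w$ is a multiple of the derivative of one of Wendland's positive definite functions [20].

*Fourier transforms.* For $\xi>0$, integration by parts gives
$$
i\hat w(\xi)=4\eta\,\frac{2\xi+\xi\cos\xi-3\sin\xi}{\xi^4}.
$$
This is positive, since $\xi-3\sin\xi/(2+\cos\xi)$ vanishes at zero and has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. Its behavior at zero and at infinity then gives $i\hat w(\xi)\asymp\eta\,\xi(1+\xi)^{-4}$.

On $\xi>0$, the distributional Fourier transform of $t^{1/3}$ is $-i\sqrt3\,\Gamma(4/3)\,\xi^{-4/3}$. The odd function $\rho(t)=u(t)-t^{1/3}$ is supported in $[-1,1]$ and has a locally Lipschitz derivative on $(0,\infty)$, where
$$
|\rho'(t)|\le C\eta\,t^{-2/3},\qquad|\rho''(t)|\le C\eta\,t^{-5/3}.
$$
We have $i\hat\rho(\xi)=2\xi^{-1}\int_0^\infty\rho'(t)\cos(\xi t)\,dt$. Splitting at $t=1/\xi$ and integrating the tail by parts gives $|\hat\rho(\xi)|\le C\eta\,\xi^{-4/3}$. Fix $\eta$ so small that $i\hat u(\xi)\asymp\xi^{-4/3}$. Then
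$$
\hat u(\xi)\overline{\hat w(\xi)}\asymp|\xi|^{-1/3}(1+|\xi|)^{-4},\qquad\xi\ne0.\tag{A.3}
$$

*Rescaling.* Put $u_N(t)=N^{-1/3}u(Nt)$ and $w_N(t)=N^{-1}w(Nt)$, so that $u_N^3=t-w_N$. Define
$$
K_N=\int_{\mathbb R}\Delta u_N(\cdot-b)\,\Delta w_N(\cdot-b)\,db.
$$
For fixed $t,t'$, both factors lie in $L^2(db)$; the first is $O(|b|^{-2/3})$ at infinity. By Plancherel's theorem,
$$
K_N=\frac{N^{-10/3}}{2\pi}\int|\Delta e^{i\xi t}|^2\,\big(\hat u\,\overline{\hat w}\big)(\xi/N)\,d\xi.
$$
By (A.3), this density dominates a fixed multiple of the density of $G_N$. Hence $c_1G_N\preceq K_N$ for some $c_1>0$.

Let $I=[-\sqrt d,\sqrt d]$, and fix $0\le\chi\in C_c^\infty(\mathbb R)$ equal to one on $I+[-1,1]$. Put $h_N=\chi*u_N$. Since $w_N$ is supported in $[-1,1]$, on $I$ we have
$$
\int\chi(b)\,\Delta u_N(\cdot-b)\,\Delta u_N^3(\cdot-b)\,db=\Delta t\,\Delta h_N-K_N.
$$
The left side is dissipative. Therefore
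$$
c_1G_N\preceq\Delta t\,\Delta h_N.\tag{A.4}
$$

*Absorption.* Since $|u_N(t)|\le|t|^{1/3}$, the functions $\chi h_N$ are bounded in $H^3(\mathbb R)$ uniformly in $N$. By Fourier inversion and the Cauchy–Schwarz inequality, $h_N(t)$ for $t\in I$ is obtained by applying a linear functional of norm at most $C$ to
$$
(\xi\mapsto e^{i\xi t})\in L^2\big((1+|\xi|)^{-5}d\xi\big).
$$
Here and below, complex $L^2$ spaces are regarded as real Hilbert spaces. By (4.2), $(\Delta h_N)^2\preceq C_1G_1$ for all $N$. Combining this with (A.4) and (4.2) gives, for every $a>0$,
$$
2c_1G_N\preceq a(\Delta t)^2+\frac{C_1}aG_1.
$$
Take $N=1$ and $a=C_1/c_1$. Subtracting $c_1G_1$ from both sides gives $G_1\preceq C(\Delta t)^2$. Substituting this back proves the lemma for every $N$. ∎

#### A.2.3 Proof of Proposition 4.2

Pull Lemma 4.4 back by $t=\omega\cdot x$ and integrate over unit vectors $\omega$. Polar coordinates and the inequality $|\xi|^{1-d}\ge N^{1-d}(1+|\xi|/N)^{1-d}$ give, on $\Omega$,
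$$
\int_{\mathbb R^d}|\Delta e^{i\xi\cdot x}|^2m_N(\xi)\,d\xi\preceq C|\Delta x|^2,\qquad m_N(\xi)=N^{-7/3-d}(1+|\xi|/N)^{-d-4}.\tag{A.5}
$$

*Localized vectors.* Fix $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\varphi(x-k)^2=1$. Let $b$ be a smooth function with $\|D^\nu b\|_\infty\le CN^{\|\nu\|_1}$ for $\|\nu\|_1\le d+2$. Define
$$
Z_b(x)=\big(b(x)\varphi(Nx-k)\big)_k,
$$
where $k$ ranges over the finitely many indices for which $\varphi(N\cdot-k)$ does not vanish identically on $\Omega$. Then $|Z_b|^2=b^2$ on $\Omega$.

The supports have bounded overlap, so every unit vector $\theta$ satisfies $\|D^\nu(\theta\cdot Z_b)\|_{L^2}^2\le CN^{2\|\nu\|_1-d}$. Consequently,
$$
\int|\theta\cdot\hat Z_b|^2\,m_N^{-1}\,d\xi\le CN^{7/3}.
$$
The operator $\psi\mapsto\operatorname{Re}\,(2\pi)^{-d}\int\hat Z_b\,\psi\,d\xi$ on $L^2(m_N)$ thus has norm at most $CN^{7/6}$, and it maps $e^{i\xi\cdot x}$ to $Z_b(x)$. By (4.2) and (A.5),
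$$
|\Delta Z_b|^2\preceq CN^{7/3}|\Delta x|^2.\tag{A.6}
$$

*Passing to a scalar.* Let $y$ be a Euclidean-valued map and $\Gamma$ a standard Gaussian vector. The identity $\mathbb E[(\Gamma\cdot p)(\Gamma\cdot q)^3]=3|q|^2\,p\cdot q$ gives
$$
\big\langle\Delta y,\Delta(|y|^2y)\big\rangle=\tfrac13\,\mathbb E\big[\Delta(\Gamma\cdot y)\,\Delta\big((\Gamma\cdot y)^3\big)\big]\succeq0.\tag{A.7}
$$

By homogeneity we may assume $a=1/2$, so that $|g|\le1/2$. Put
$$
r=\frac{5+g}{1-g},\qquad b=\sqrt{r-(1-g)^2},\qquad y=(1-g,\,Z_b).
$$
Since $r\ge3$ and $(1-g)^2\le9/4$, both $b$ and $rb$ are fixed smooth functions of $g$. By the chain rule, (A.6) applies to both.

On $\Omega$ we have $|y|^2=r$, and hence $|y|^2y=(5+g,\,Z_{rb})$. Thus (A.7) states that $-(\Delta g)^2+\langle\Delta Z_b,\Delta Z_{rb}\rangle$ is dissipative. By (4.2) and (A.6),
$$
(\Delta g)^2\preceq\tfrac12|\Delta Z_b|^2+\tfrac12|\Delta Z_{rb}|^2\preceq CN^{7/3}|\Delta x|^2.\qquad∎
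$$

#### A.2.4 Proof of the lower bounds in Theorem 3.2

Fix a real $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=1$. For $N=2^j$, let
$$
\phi_N=N^{-1}\partial_1\big(\psi(x)\sin(Nx_1)\big).
$$
These functions are uniformly bounded, are supported in $\Omega$, and have mean zero. Their Fourier transforms are
$$
\hat\phi_N(\xi)=\frac{\xi_1}{2N}\big(\hat\psi(\xi-Ne_1)-\hat\psi(\xi+Ne_1)\big).
$$
The rapid decay of $\hat\psi$ gives
$$
\|\hat\phi_N\|_{L^1}\le C,\qquad\sum_{j\ge0}2^{7j/3}|\hat\phi_{2^j}(\xi)|\le C(1+|\xi|)^{7/3},
$$
and, uniformly in $i\ge0$,
$$
\langle\cos(2^ix_1),\phi_{2^j}\rangle=\tfrac12\mathbf 1_{i=j}+O(2^{-2j}).\tag{A.8}
$$

Let $g\in\mathcal{SN}(M)$ and $F=\chi_d(g-g(0))$. Then $\langle g,\phi_N\rangle=\langle F,\phi_N\rangle$, and the Cauchy–Schwarz inequality bounds its square by $C\int|\hat F|^2|\hat\phi_N|$. Proposition 4.1 therefore gives
$$
\sum_{j\ge0}2^{7j/3}\langle g,\phi_{2^j}\rangle^2\le CM^2.\tag{A.9}
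$$

If $\beta<7/6$, take $f=cN^{-\beta}\cos(Nx_1)\in\mathcal H^\beta(\Omega,1)$. For large $N$, (A.8) and (A.9) give
$$
\|f-g\|_{L^1(\Omega)}\ge cN^{-\beta}-CMN^{-7/6}.
$$
Choosing a dyadic $N$ comparable to a sufficiently large multiple of $M^{6/(7-6\beta)}$ proves part 2.

For $f_*$, (A.8) gives $\langle f_*,\phi_{2^j}\rangle\ge(c_*/4)\,2^{-7j/6}$ for all $j\ge j_0$. By (A.9), some $j\in[j_0,\,j_0+CM^2]$ satisfies $|\langle g,\phi_{2^j}\rangle|\le(c_*/8)\,2^{-7j/6}$. Hence
$$
\|f_*-g\|_{L^1(\Omega)}\ge c\,2^{-7j/6}\ge e^{-CM^2}.\qquad∎
$$

### A.3 Proof of Lemma 4.5

We may assume $M=1$. Expand the function $F$ of Proposition 4.1 in a compactly supported, sufficiently regular orthogonal wavelet basis, normalized in $L^\infty$ [9, Sections 4.2–4.3]. Count the scaling functions at level zero. At level $j$ there are $O(2^{jd})$ relevant coefficients $a_{jk}$, and the two bounds in Proposition 4.1 give
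$$
|a_{jk}|\le C2^{-j},\qquad\sum_ka_{jk}^2\le C2^{j(d-7/3)}.
$$
The sup norm of a sum over one level is at most $C$ times its largest coefficient.

Choose $J$ with $2^{-J}\asymp\epsilon$ and discard all levels above $J$. At each level $j\le J$, round the coefficients toward zero to multiples of $\epsilon_j=\epsilon2^{-(J-j)/4}$. The total uniform error is at most $C\epsilon$. Since $d-7/3>1/2$, the number of nonzero rounded coefficients is at most
$$
C\sum_{j\le J}2^{j(d-7/3)}\epsilon_j^{-2}\le C\epsilon^{-(d-1/3)}.
$$
The position and the value of each of them can be encoded in $C\log(1/\epsilon)$ bits. Rescaling $\epsilon$ by a constant completes the proof. ∎

## References

[1] J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

[2] C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. In *International Conference on Machine Learning*, 2019.

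[3] J.-G. Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. *arXiv:2601.04914*, 2026.

[4] P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *Advances in Neural Information Processing Systems*, 2017.

[5] A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. *arXiv:2301.02003*, 2023.

[6] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

[7] G. Bourdaud, M. Moussai, and W. Sickel. Composition operators on Lizorkin–Triebel spaces. *Journal of Functional Analysis*, 259:1098–1128, 2010.

[8] Depth bounds for 1-Lipschitz neural networks. *arXiv:2612.49038*.

[9] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

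[10] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *Conference on Learning Theory*, 2018.

[11] T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. In *ECML PKDD Workshops*, 2018.

[12] Y. Jiao, X. Lu, P. Wu, and J. Z. Yang. Convergence analysis for over-parameterized deep learning. *Communications in Computational Physics*, 36(1):71–103, 2024.

[13] Y. Jiao, Y. Wang, and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *arXiv:2201.09418*, 2022.

[14] M. Langer and V. Maz'ya. On $L^p$-contractivity of semigroups generated by linear partial differential operators. *Journal of Functional Analysis*, 164:73–109, 1999.

[15] D. Li and Y. Sire. Remarks on the Bernstein inequality for higher order operators and related results. *Transactions of the American Mathematical Society*, 376, 2023.

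[16] T. Miyato, T. Kataoka, M. Koyama, and Y. Yoshida. Spectral normalization for generative adversarial networks. In *International Conference on Learning Representations*, 2018.

[17] S. Neumayer, A. Goujon, P. Bohra, and M. Unser. Approximation of Lipschitz functions using deep spline neural networks. *arXiv:2204.06233*, 2022.

[18] J. Shi, Z. Chen, J. Huang, and H. Wang. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. *arXiv:2611.23979*, 2026.

[19] X. Wang. Risk and bias of least squares in convex and Lipschitz regression. *arXiv:2612.35456*, 2026.

[20] H. Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Advances in Computational Mathematics*, 4:389–396, 1995.
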